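# The Cost of Split–Merge Sampling for Bayesian Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split–merge moves are the standard remedy for slow Gibbs sampling in Bayesian clustering. We study how much they can help as the number of observations $N$ grows. A single-observation update counts as one unit of work, and a pass through the clusters being split or merged counts as $N$ units.

Our lower bounds assume a splitting condition, which holds for common priors and regular kernels of fixed dimension, whether or not the model is correct. If the posterior typically has a cluster of size proportional to $N$, then every non-adaptive tuning of the Jain–Neal sampler needs work of order at least $N^2/\log N$ to converge from some polynomially warm start. If it typically has $N^{o(1)}$ clusters, then any random mixture of Gibbs updates with a reversible move that selects clusters through two uniformly drawn observations, and makes at least one pass, has relaxation time at least $N^{3/2-o(1)}$ in units of work.

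Dahl's sequentially allocated sampler attains this last bound for Dirichlet process mixtures of unit-covariance Gaussians, with a uniform base measure on a cube and data from a fixed finite mixture. The exponent $3/2$ does not depend on the dimension or on the number or separation of the components.

*Keywords:* Bayesian clustering, Markov chain Monte Carlo, split–merge sampler, relaxation time, Dirichlet process.

## 1. Introduction

Bayesian clustering places a posterior distribution on the partitions of a data set, and this distribution is usually explored by Markov chain Monte Carlo (MCMC). The basic algorithm is the Gibbs sampler [1], which moves one observation at a time. Since it is slow to create or remove a large cluster, it is commonly combined with moves that split one cluster or merge two. The best known are the restricted Gibbs move of Jain and Neal [2] and the sequentially allocated move of Dahl [3].

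Asgharian, Lysy and Partovi Nia [4] motivate their convergence diagnostic by the difficulty of balancing these two kinds of update. In their experiment, a deliberately mistuned Jain–Neal sampler fails where plain Gibbs sampling succeeds. A diagnostic can expose such a run. It cannot say whether another tuning would have been fast, or how long the best one would take.

Existing theory mostly concerns other samplers. Tosh and Dasgupta [5] give lower bounds for Gibbs sampling with a fixed number of Gaussian components. Mou et al. [6] prove polynomial mixing of a random walk algorithm for a power posterior of a symmetric two-component mixture. Closest to our work, Ascolani, Manildo and Zanella [7] derive scaling limits under the prior, with time scale $N^2$ for the Gibbs sampler and $N$ for a non-reversible alternative. For split–merge samplers there are numerical comparisons [3, 7, 8], and it has been observed that informed split proposals can make merges hard to accept [9, 10]. We know of no earlier determination of the order in $N$ of their relaxation time on a mixture posterior.

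This paper gives three results.

1. Under a splitting condition on the posterior, and when a cluster of size proportional to $N$ is typical, no non-adaptive tuning takes the Jain–Neal sampler below quadratic cost, up to logarithms. In equilibrium, its moves almost only cut clusters in half or join clusters of equal size. Such moves conserve a simple function of the cluster sizes.
2. Under the same condition, and when $N^{o(1)}$ clusters are typical, selecting clusters through two uniformly drawn observations imposes a barrier at $N^{3/2-o(1)}$ on reversible samplers, however good the proposal.
3. For a Gaussian Dirichlet process model with data from a finite mixture, Dahl's move reaches that barrier when it is used about once per Gibbs sweep. Changing this frequency by a power of $N$ makes the sampler polynomially slower.

Section 2 sets out the model and the splitting condition. Section 3 defines the samplers and states the lower bounds. Section 4 gives the matching upper bound for Gaussian mixtures, and Section 5 discusses limitations. The proofs are in the appendices.

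## 2. Bayesian Clustering

Let $y_1,\dots,y_N$ be the observations. A clustering $\mathbf c$ is a partition of $\{1,\dots,N\}$, and $|\mathbf c|$ is its number of clusters. Given a kernel $f_\theta$ and a base measure $H$, the usual posterior distributions have the form

$$
\Pi(\mathbf c)\propto V_{|\mathbf c|}\prod_{S\in\mathbf c}\Gamma(|S|+\gamma)\,m(S),
\qquad m(S)=\int\prod_{i\in S}f_\theta(y_i)\,H(d\theta),
\tag{1}
$$

with $\gamma>-1$. The Dirichlet process has $\gamma=0$ and $V_K=\alpha^K$. The prior used in [4] has $\gamma=1$ and $V_{K+1}/V_K=K/(N+K)$.

The lower bounds use only one property of (1). A positive distribution $\Pi$ on partitions satisfies the **splitting condition** with constant $L\ge\log N$ if

$$
\Pi(\mathbf c')\ge e^{-L}\binom nk^{-1}\Pi(\mathbf c)
\tag{2}
$$

whenever $\mathbf c'$ is obtained from $\mathbf c$ by splitting a cluster of size $n$ into clusters of sizes $k$ and $n-k$.

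The posterior (1) satisfies (2) with $L=O(\log N)$ provided that, for a fixed $A$ and all $K$ and $S$,

$$
V_{K+1}/V_K\ge N^{-A},\qquad m(S)\ge N^{-A}\sup_\theta\prod_{i\in S}f_\theta(y_i).
\tag{3}
$$

Indeed, (3) gives $m(S_1)m(S_2)\ge N^{-2A}m(S_1\cup S_2)$, and $\Gamma(k+\gamma)/k!$ lies between fixed powers of $N$.

Both priors above satisfy the first inequality in (3). The second holds when $H$ is uniform on a fixed cube and the gradients $\nabla_\theta\log f_\theta(y_i)$ are bounded by a power of $N$, as one sees by integrating over a polynomially small neighborhood of the maximizer. It also holds for the kernel $\mathcal N(\theta,I_d)$ with $H=\mathcal N(0,\sigma^2I_d)$ when $\max_i|y_i|^2=O(\log N)$. In that case the ratio of $m(S)$ to the supremum is at least $(1+N\sigma^2)^{-d/2}\exp(-\max_i|y_i|^2/2\sigma^2)$. Neither example requires the data to come from the model.

## 3. Convergence Bounds

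### 3.1. Preliminaries

A *Gibbs update* of observation $i$ redraws $\mathbf c$ from $\Pi$, given the partition $\mathbf c_{-i}$ of the other observations. We write $P_G$ for this update with $i$ uniform.

An *anchored move* is a $\Pi$-reversible kernel that draws two distinct observations uniformly, called the anchors, and leaves intact every cluster containing neither. The following two anchored moves propose a split if the anchors share a cluster, and a merge otherwise. Both use the Metropolis–Hastings rule.

- **The Jain–Neal move with $t\ge0$ intermediate scans** [2]. The anchors are put in two separate groups. Every other member of their clusters is assigned to a group by a fair coin. A *restricted scan* updates each of these members once, from $\Pi$ conditioned on membership of one of the two groups. The scan order is fixed or drawn independently of the group assignments. After $t$ scans, one more scan defines the split proposal.
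- **The sequentially allocated move** [3]. The anchors start two groups, and the other members are added in uniformly random order. Under the Dirichlet process, observation $i$ joins the current group $S$ with probability proportional to $|S|\,m(S\cup\{i\})/m(S)$.

We charge one unit of *work* for a Gibbs update and $N$ units for a restricted scan or a sequential pass. Any other anchored move is charged at least $N$ units. When a cluster of size proportional to $N$ is typical, $N$ is the true order of the expected length of a pass in equilibrium.

For an anchored move $P_{SM}$ and $p\in[0,1]$, put $P_p=(1-p)P_G+pP_{SM}$. For a reversible kernel $P$, define

$$
\mathcal E_P(g)=\tfrac12\,\mathbb E\{g(X_1)-g(X_0)\}^2,\qquad
\operatorname{gap}(P)=\inf_g\frac{\mathcal E_P(g)}{\operatorname{var}_\Pi g},
$$

where $X_0\sim\Pi$. We compare samplers by their relaxation time in units of work,

$$
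\mathcal W(P)=\frac{\text{mean work per step}}{\operatorname{gap}(P)}.
$$

The largest integrated autocorrelation time is $2/\operatorname{gap}(P)-1$, so $\mathcal W$ measures the worst-case cost of an effective sample. Also, from an initial law at most $M\Pi$, the lazy chain $(I+P)/2$ is after $T$ steps within total variation distance

$$
\sqrt M\,\{1-\operatorname{gap}(P)/2\}^T
\tag{4}
$$

of $\Pi$.

### 3.2. Lower Bounds

In this subsection, $\Pi$ satisfies the splitting condition with constant $L$, and $c,C$ are positive absolute constants. The first result describes the moves that the Jain–Neal sampler makes in equilibrium.

**Proposition 3.1.** *Apply a Jain–Neal move with $t$ intermediate scans to a draw from $\Pi$, and let $x>0$. The probability that it performs a split or merge whose two parts have sizes satisfying*

$$
(n_1-n_2)^2>64\,x\,(t+1)(n_1+n_2)
$$

*is at most $36e^{L-x}$.*

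Now let

$$
\varphi(u)=u\exp(2\pi\mathrm i\log_2u),\qquad \Phi(\mathbf c)=\sum_{S\in\mathbf c}\varphi(|S|).
\tag{5}
$$

Since $\varphi(2u)=2\varphi(u)$, an exactly balanced split or merge leaves $\Phi$ unchanged. The same functions produce oscillations in models of cell division into equal halves [11]. Here the near conservation of $\Phi$ prevents convergence.

A *schedule* is any finite sequence of Gibbs updates of specified observations and of Jain–Neal moves with specified numbers of scans. It is fixed in advance.

**Theorem 3.2.** *Suppose that (2) holds and that, with $\Pi$-probability at least $1/2$, some cluster has at least $\kappa N\ge100$ members. Then there are sets of partitions $A\subset B$, with $\Pi(A)\ge e^{-7L}$ and $\Pi(B)\le1/2$, such that the following holds. For every schedule with total work at most*

$$
c\,\kappa^2N^2/L,
$$

*the chain started from $\Pi(\cdot\mid A)$ ends in $B$ with probability at least $1-1/N$.*

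**Corollary 3.3.** *Under the assumptions of Theorem 3.2, the Jain–Neal sampler satisfies $\mathcal W(P_p)\ge c\,\kappa^2N^2/L^2$ for all $p$ and $t$.*

The next bound applies to every anchored move.

**Theorem 3.4.** *Suppose that (2) holds and that $\Pi(|\mathbf c|\le J)\ge1/2$ for an integer $J$. For every anchored move, every $p$, and every $m$ with $16LJ\le m\le N/(4J)$,*

$$
\operatorname{gap}(P_p)\le C\Big\{(1-p)\frac{L^2J^2}{mN}+p\,\frac mN\Big\}.
$$

*In particular, if $16LJ\le\sqrt N$, then $\mathcal W(P_p)\ge c\,N^{3/2}/(LJ)^2$.*

The proofs are in Appendix A.

### 3.3. Practical Considerations

The tuning parameters of the Jain–Neal sampler are the number of intermediate scans and the numbers of split–merge moves and Gibbs sweeps per iteration. Theorem 3.2 covers all their values and all sweep orders. Its mechanism can be seen on a homogeneous group that is currently divided in the ratio $1:2$. To accept the merge, the sampler must be able to propose that division. Its restricted scans start from the ratio $1:1$ and change the sizes only diffusively, so they need nearly $N$ scans to get there.

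Theorem 3.4 reflects a different obstacle. A superfluous cluster of size $m$ takes about $m$ Gibbs sweeps to disappear, and about $N/m$ moves to receive an anchor. Clusters of size $\sqrt N$ are slow on both counts.

## 4. Illustration

### 4.1. Data Modeling

Take the Dirichlet process prior with a fixed $\alpha>0$. Let $f_\theta$ be the $\mathcal N(\theta,I_d)$ density, and let $H$ be uniform on a fixed cube $\Theta\subset\mathbb R^d$. The observations are independent draws from

$$
p_*=\sum_{j=1}^{k_0}w_j^*f_{\theta_j^*},
\tag{6}
$$

where the weights are positive and the $\theta_j^*$ are distinct interior points of $\Theta$. The components may overlap to any degree, and the sampler does not know $k_0$. All of these quantities stay fixed as $N\to\infty$.

### 4.2. Comparison of Samplers

**Theorem 4.1.** *In the model of Section 4.1, let $P_{SM}$ be the sequentially allocated move. For every $\varepsilon>0$, with probability tending to one over the data,*

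$$
\operatorname{gap}(P_{1/N})\ge N^{-3/2-\varepsilon}.
$$

**Corollary 4.2.** *In the same model, the following bounds hold with probability tending to one.*

| Move combined with $P_G$ | Frequency $p$ | $\mathcal W(P_p)$ |
|---|---|---|
| Jain–Neal, any $t$ | any | $\ge cN^2/\log^4N$ |
| Any anchored move | any | $\ge cN^{3/2}/\log^4N$ |
| Any anchored move | $N^{-a}$, fixed $a\in(0,2)$ | $\ge N^{3/2+\lvert a-1\rvert/2-o(1)}$ |
| Sequentially allocated | $1/N$ | $=N^{3/2+o(1)}$ |

*Here $c>0$ depends on the model.*

In this model, sequential allocation is therefore optimal among anchored moves up to a factor $N^{o(1)}$. It improves on every Jain–Neal kernel $P_p$, and on Gibbs sampling, by a factor of at least $N^{1/2-o(1)}$. By (4), its lazy version converges with work $N^{3/2+o(1)}$ from any initial law at most $\exp(N^{o(1)})\,\Pi$. This includes the initial law of Theorem 3.2. The proofs are in Appendix B.

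## 5. Discussion

The results separate two design choices. Starting the split proposal from fair coin flips keeps the Jain–Neal sampler at quadratic cost. Drawing the anchors uniformly creates a second barrier at $N^{3/2}$, which sequential allocation attains in the model of Section 4.

The bounds concern large samples. When $L$ is comparable to $N$, as it can be for high-dimensional data with few observations, they are uninformative, and Jain–Neal moves may well help. In particular, they say nothing quantitative about the example with $N=14$ in [4]. The lower bounds concern the worst function or an unfavorable warm start, so particular posterior summaries may converge sooner.

Theorem 4.1 is restricted to one family of models, and its constants are not explicit. It bounds the relaxation time, and we have not shown that $N^{3/2+o(1)}$ work suffices from every initial partition. Non-uniform anchors, as considered in [8], fall outside Theorem 3.4. Whether they can give nearly linear cost is a natural next question.

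## Appendix A. Proofs of the Lower Bounds

We use two elementary facts. The first is a version of the forward–backward martingale decomposition of Lyons and Zheng [12]. A *heat-bath step* redraws the state from the stationary law, given some function of the state. The level sets of that function are its *fibers*.

**Lemma A.1.** *Consider a finite chain started from a law that each of its steps preserves. Suppose that $T$ specified steps are heat-bath steps, and that a real function $F$ has oscillation at most $a$ on each of their fibers. The sum of the increments of $F$ over these steps exceeds $u$ in absolute value with probability at most $4\exp(-u^2/8a^2T)$.*

*Proof.* At such a step, $X_{s-1}$ and $X_s$ lie in the same fiber. Let $\bar F_s$ be the conditional mean of $F$ on that fiber, and write

$$
F(X_s)-F(X_{s-1})=\{F(X_s)-\bar F_s\}-\{F(X_{s-1})-\bar F_s\}.
$$

The first terms are martingale differences forward in time. By stationarity, the second terms are martingale differences backward in time. Both are bounded by $a$. Apply Azuma's inequality to each sum at level $u/2$. ∎

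For the second fact, let $E$ be a set of partitions. In each, designate a cluster, of size $n$ say, and an integer $1\le k<n/2$. Let $E'$ consist of all partitions obtained by splitting $k$ members off the designated cluster. There are $\binom nk$ ways to do so, and each result has at most $N^2$ preimages. Hence (2) gives

$$
\Pi(E')\ge e^{-L}N^{-2}\,\Pi(E)\ge e^{-3L}\,\Pi(E).
\tag{7}
$$

**Proof of Proposition 3.1.** By reversibility, it suffices to bound the probability of proposing such a split by $18e^{L-x}$.

Fix the anchors, and let $\mathbf c$ have both in a cluster of size $n$. Let $E_{\mathbf c}$ be the set of the $2^{n-2}$ splits of this cluster that separate the anchors. These sets are disjoint for different $\mathbf c$. The restricted scans consist of at most $(t+1)n$ heat-bath steps for $\Pi(\cdot\mid E_{\mathbf c})$, started from the uniform law $U_{\mathbf c}$ on $E_{\mathbf c}$. Since $\binom nk\le2^n$, condition (2) gives

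$$
\Pi(\mathbf c)\,U_{\mathbf c}(\cdot)\le4e^L\,\Pi(E_{\mathbf c})\,\Pi(\cdot\mid E_{\mathbf c}).
\tag{8}
$$

Let $F$ be the size of the first anchor's group. If the scans were started from $\Pi(\cdot\mid E_{\mathbf c})$, then by Lemma A.1 they would change $F$ by more than $\{8(t+1)nx\}^{1/2}$ with probability at most $4e^{-x}$. Summing (8) over $\mathbf c$ bounds the actual probability of this event by $16e^{L-x}$.

Initially, $|F-n/2|\le\sqrt{nx}$ except with probability $2e^{-2x}$. Outside these two events, the proposal has $|F-n/2|\le4\{(t+1)nx\}^{1/2}$. Finally, $|n_1-n_2|=2|F-n/2|$. ∎

**Proof of Theorem 3.2.** Set $\varphi(0)=0$. Then $|\varphi'|<10$ and $|\varphi''(u)|\le C/u$. It follows that

$$
|\varphi(n_1)+\varphi(n_2)-\varphi(n_1+n_2)|\le C\,\frac{(n_1-n_2)^2}{n_1+n_2}.
\tag{9}
$$

To see this, expand about $(n_1+n_2)/2$ when $|n_1-n_2|\le(n_1+n_2)/2$, and use $|\varphi(u)|=u$ otherwise.

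*Choice of the sets.* We have $\varphi(n/3)+\varphi(2n/3)=\varphi(n)e^{-2\pi\mathrm i\log_23}$ and $|e^{-2\pi\mathrm i\log_23}-1|>1.9$. So splitting $\lfloor n/3\rfloor$ members off a cluster of size $n\ge100$ changes $\Phi$ by an amount that depends only on $n$ and has modulus at least $1.9n-20\ge1.7n$.

Since $|\Phi|\le N$, the range of $\Phi$ is covered by $4N^2$ unit squares. There is therefore a set $E$, with $\Pi(E)\ge1/(8N^3)\ge e^{-4L}$, on which the largest cluster has a fixed size $n\ge\kappa N$ and $\Phi$ is within distance $1$ of a fixed point $\zeta$. Splitting as above gives a set $E'$ on which $\Phi$ is within distance $1$ of a point $\zeta'$, where $|\zeta-\zeta'|\ge1.7\kappa N$. By (7), $\Pi(E')\ge e^{-7L}$.

The sets $\{|\Phi-\zeta|\le\kappa N/2\}$ and $\{|\Phi-\zeta'|\le\kappa N/2\}$ are disjoint. Let $B$ be one with probability at most $1/2$, and let $A$ be whichever of $E,E'$ it contains.

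*Motion of $\Phi$.* Run the schedule from $\Pi$. The oscillation of $\Phi$ on a fiber of a Gibbs update is at most $20$. Apply Lemma A.1 to the real and imaginary parts. For $c$ small, the Gibbs updates together change $\Phi$ by at most $\kappa N/5$, except with probability $8e^{-10L}$.

The total number of restricted scans is at most $c\kappa^2N/L$. Use Proposition 3.1 with $x=12L$, inequality (9), and a union bound over at most $N$ moves. Except with probability $36e^{-10L}$, the Jain–Neal moves together change $\Phi$ by at most $Cc\kappa^2N\le\kappa N/5$.

Passing from $A$ to the complement of $B$ requires a change greater than $\kappa N/2-1>2\kappa N/5$. Conditionally on starting in $A$, this has probability at most $44e^{-3L}\le1/N$. ∎

**Proof of Corollary 3.3.** By (4), the lazy chain started from $\Pi(\cdot\mid A)$ is within distance $0.1$ of $\Pi$ after $T\le CL/\operatorname{gap}(P_p)$ steps. It is then in $B$ with probability at most $0.6$.

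Its schedule can be drawn in advance. By Markov's inequality, the work is at most $10CL\,\mathcal W(P_p)$ with probability at least $0.9$. If this amount were within the budget of Theorem 3.2, the chain would be in $B$ with probability at least $0.9\times0.99$, a contradiction. ∎

**Proof of Theorem 3.4.** Let $\delta=\lfloor m/4J\rfloor\ge3L$. The interval $[\lfloor m\rfloor,2m]$ contains $2J$ disjoint open intervals of radius $\delta$ with integer centers. When $|\mathbf c|\le J$, at least half of them contain no cluster size. So one of them, with center $m_0$, contains no cluster size with probability at least $1/4$. Define

$$
\psi(n)=\big(e^{3L(1-|n-m_0|/\delta)}-1\big)_+,\qquad
g(\mathbf c)=\sum_{S\in\mathbf c}\psi(|S|),\qquad
U=\mathbb E_\Pi\sum_{S\in\mathbf c}\psi(|S|)^2.
$$

Then $\operatorname{var}_\Pi g\ge\Pi(g=0)\,\mathbb E_\Pi g^2\ge U/4$.

With probability at least $1/2$, some cluster has size at least $N/J\ge4m$. By (7), a cluster of size $m_0$ is present with probability at least $e^{-3L}/2$. Hence $U\ge(e^{3L}-1)^2e^{-3L}/2\ge N$.

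For the Gibbs update, bound the conditional variance of $g$ by its mean squared distance from the same statistic evaluated at $\mathbf c_{-i}$. Since $|\psi(n)-\psi(n-1)|\le(6L/\delta)\{\psi(n)+1\}$,

$$
\mathcal E_{P_G}(g)\le\frac1N\,\mathbb E_\Pi\sum_{S\in\mathbf c}|S|\,\{\psi(|S|)-\psi(|S|-1)\}^2
\le\frac{CL^2}{\delta^2N}(mU+N)\le\frac{CL^2J^2}{mN}\,U.
$$

For the anchored move, reversibility gives $\mathcal E_{P_{SM}}(g)=\mathbb E\{g(X_0)-g(X_1)\}_+^2$. The decrease in $g$ is at most the sum of $\psi(|S|)$ over the one or two clusters containing an anchor. A cluster with $\psi(|S|)>0$ contains an anchor with probability at most $4m/N$. Thus $\mathcal E_{P_{SM}}(g)\le8mU/N$.

This proves the bound on the gap. For the last assertion, take $m=\sqrt N$ and note that the mean work per step is at least $1-p+pN$. ∎

## Appendix B. Proofs of Theorem 4.1 and Corollary 4.2

We pass from partitions to mixing measures and use a form of the path method [13]. Four moves carry different sets of mixing measures to regions of much larger posterior mass. On the set that remains, the posterior is comparable to a product measure.

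Fix $\varepsilon\in(0,1/10)$. Constants may depend on the model and on $\varepsilon$, and $N$ is large. Put

$$
\lambda=\log\log N,\qquad r=\lambda/\sqrt N,\qquad \tau=N^{-1/2+\varepsilon},\qquad \tau_1=12N^\varepsilon\tau.
$$

Note that $e^{C\lambda^3}=N^{o(1)}$.

### B.1. The augmented posterior

For a finite measure $G=\sum_aw_a\delta_{\theta_a}$ on $\Theta$, write $|G|$ for its mass and $p_G=\int f_\theta\,G(d\theta)$. Let $\Lambda$ have density $e^{|G|}$ with respect to the law of the gamma process with shape $\alpha H$. This is the infinite-dimensional Lebesgue measure of [14]. We use three standard properties.

- Mecke's formula [15] holds in the form
$$
\int\sum_aF(G-w_a\delta_{\theta_a},w_a,\theta_a)\,\Lambda(dG)=\iiint F(G,w,\theta)\,\frac{\alpha\,dw}w\,H(d\theta)\,\Lambda(dG),
$$
and can be iterated for tuples of distinct atoms.
- The measure $\Lambda$ factorizes over disjoint subsets of $\Theta$. Multiplying $G$ by $s$ on a subset $\Theta'$ multiplies $\Lambda$-volumes by $s^{\alpha H(\Theta')}$.
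- In the coordinates $(|G|,G/|G|)$, it is the product of $s^{\alpha-1}ds/\Gamma(\alpha)$ and the Dirichlet process.

Define a probability measure $\mu$ by

$$
\mu(dG)\propto e^{\ell(G)}\Lambda(dG),\qquad
\ell(G)=\sum_i\log\frac{p_G(y_i)}{p_*(y_i)}-N(|G|-1).
$$

Under $\mu$, the normalized measure $G/|G|$ has the posterior law. It is independent of $|G|$, which has the gamma law with shape $N+\alpha$ and rate $N$.

Given $G$, assign each observation $i$ independently to atom $a$ with probability $w_af_{\theta_a}(y_i)/p_G(y_i)$. The resulting partition has marginal law $\Pi$. Fix a function $g$ on partitions, and put

$$
h(G)=\mathbb E(g\mid G),\qquad \mathcal V(G)=\operatorname{var}(g\mid G).
$$

The Efron–Stein inequality, applied given $G$, yields

$$
\mu(\mathcal V)\le\sum_i\mathbb E\operatorname{var}(g\mid\mathbf c_{-i})=N\mathcal E_{P_G}(g).
\tag{10}
$$

Here we used that further conditioning reduces the expected conditional variance. It remains to bound $\operatorname{var}_\mu h$ in terms of

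$$
\mathcal E=\mu(\mathcal V)+\mathcal E_{P_{SM}}(g).
$$

### B.2. Three estimates

Let $\|\cdot\|_{(q)}$ be the norm on signed measures dual to the $C^q(\Theta)$ norm. Put $G_*=\sum_jw_j^*\delta_{\theta_j^*}$ and $D(G)=\|G-G_*\|_{(2)}$. Let $\Delta(\theta)=\min_j|\theta-\theta_j^*|$, and let $\Theta_j$ be the Voronoi cell of $\theta_j^*$. Let the vector $\xi(G)$ list the quantities $G(\Theta_j)-w_j^*$ and $\int_{\Theta_j}(\theta-\theta_j^*)\,dG$. Then

$$
D(G)\asymp|\xi(G)|+\int\Delta^2\,dG.
\tag{11}
$$

The upper bound on $D$ is Taylor's formula. For the lower bound, test $G-G_*$ against $\prod_j|\theta-\theta_j^*|^2$, $\chi_j$ and $\chi_j\cdot(\theta-\theta_j^*)$, where $\chi_j$ is a smooth cutoff around $\theta_j^*$. In particular, these finitely many test functions determine $D$ up to constants.

An *envelope* is a function $Ce^{C|y|}$. Each ratio $|\partial_\theta^\beta f_\theta|/f_{\theta'}$ is bounded by an envelope, uniformly in $\theta,\theta'\in\Theta$. With probability tending to one, the data have the following two properties.

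- **(D1)** The finitely many envelopes used below have bounded sample averages.
- **(D2)** The sample averages of $\partial_\theta^\beta f_\theta/p_*$, of $yf_\theta/p_*$ and of $f_{\theta'}\,\partial_\theta^\beta f_\theta/(f_{\theta''}p_*)$ are within $r$ of their expectations, uniformly in $\theta,\theta',\theta''\in\Theta$ and $|\beta|\le3$.

For (D2), Sobolev's inequality bounds the supremum of the centered average by the $L^2$ norms of finitely many derivatives in the parameters. Each of these norms has mean square $O(1/N)$. We call this the *Sobolev argument*.

The function $\ell$ is concave and $\ell(G_*)=0$. Its derivative is Lindsay's gradient function [16],

$$
\ell'_G(\theta)=\sum_i\frac{f_\theta(y_i)}{p_G(y_i)}-N.
$$

The first bound below is a form of strong identifiability [17, 18].

**Lemma B.1.** *With probability tending to one, for all $G,G'$ with mass in $[1/2,2]$,*

$$
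\ell(G)\le CNrD(G)-cND(G)^2,
\tag{12}
$$

$$
|\ell(G')-\ell(G)|\le CN\{D(G)+D(G')+r\}\,\|G'-G\|_{(3)}.
\tag{13}
$$

*Moreover, $\|\ell'_G\|_{C^q}\le C_qN$ for any fixed $q$.*

*Proof.* The last claim follows from (D1). Since $|p_G/p_*-1|$ is at most $D(G)$ times an envelope, (D1) and (D2) give $\|\ell'_G\|_{C^3}\le CN\{D(G)+r\}$. Integrating along the segment from $G$ to $G'$ proves (13).

For (12), put $x_i=p_G(y_i)/p_*(y_i)-1$. The inequality $x-\log(1+x)\ge x^2/(4+2x)$ and Cauchy–Schwarz give

$$
\ell(G)=\int\ell'_{G_*}\,d(G-G_*)-\sum_i\{x_i-\log(1+x_i)\}
\le CNrD(G)-\frac cN\Big(\sum_i|x_i|\Big)^2.
$$

It suffices to show that $\sum_i|x_i|\ge cND(G)$.

By the Arzelà–Ascoli theorem, the signed measures $(G-G_*)/D(G)$ have compact closure in the dual of $C^3(\Theta)$. The test functions for (11) show that each element $T$ of this closure is a nonzero distribution of compact support. Its Gaussian convolution $p_T$ is therefore nonzero, by the Fourier transform. The map $T\mapsto|p_T(y)|/p_*(y)$ is Lipschitz, with an envelope as Lipschitz constant. Compactness now gives both $\inf_T\int|p_T|>0$ and a uniform law of large numbers. ∎

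From now on, fix data for which (D1), (D2) and Lemma B.1 hold.

**Lemma B.2.** *Let $G_t=\sum_aw_a(t)\delta_{\theta_a(t)}$, $0\le t\le T$, have mass in $[1/2,2]$. Suppose that finitely many atoms move smoothly and that the others are rescaled smoothly in finitely many groups. Weights may vanish at the endpoints. If $\sigma_t^2\ge\sum_a(\dot w_a^2/w_a+w_a|\dot\theta_a|^2)$, then*

$$
\{h(G_T)-h(G_0)\}^2\le CN\int_0^T\sigma_t\,dt\int_0^T\sigma_t\,\mathcal V(G_t)\,dt.
$$

*Proof.* The derivative of $h(G_t)$ is the covariance of $g$ with a sum of independent terms. The $i$th term equals $\dot w_a/w_a+\dot\theta_a\cdot(y_i-\theta_a)$ when $i$ is assigned to $a$. That assignment has probability at most $w_a$ times an envelope at $y_i$. By (D1), the sum has variance at most $CN\sigma_t^2$. Apply Cauchy–Schwarz to the covariance, and then to the time integral. ∎

The third estimate is the only place where the form of the sequential proposal matters. Write $\bar y_S$ for the mean of the observations in $S$.

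**Lemma B.3.** *Let $S_1,S_2$ be clusters with union $S$ of size $n\ge3$. Suppose that a sufficiently large fixed envelope has bounded average over each of $S_1,S_2$, and that $\bar y_S$ lies in $\Theta$, at a distance from the boundary that is bounded below. For $\theta_0\in\Theta$, put*

$$
v=\sum_{x=1}^2\frac{|S_x|}n|\bar y_{S_x}-\bar y_S|^2,\qquad
\eta=|\bar y_S-\theta_0|+\Big\|\theta\mapsto\frac1n\sum_{i\in S}\frac{f_\theta(y_i)}{f_{\theta_0}(y_i)}-1\Big\|_{C^2}.
$$

*Given that one anchor falls in each cluster, the sequentially allocated move merges them with probability at least $\exp\{-C(1+nv^2+nv\eta+\eta\log n)\}$.*

*Proof.* List the observations in $S$ as $Y_1,\dots,Y_n$, with the anchors first and the others in their random order. Among the first $k$, let $k_x$ belong to $S_x$, with mean $\bar Y_{x,k}$ and posterior $H_{x,k}$ for $\theta$. Let $\bar Y_k$ and $H_k$ be the pooled mean and posterior. Put

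$$
\nu_k=\sum_x\frac{k_x}kH_{x,k}-H_k.
$$

Multiplying the sequential allocation probabilities shows that the merge is accepted with probability $\min(1,1/Z)$, where, for anchors $i$ and $j$,

$$
Z=\alpha\,\frac{m(\{i\})\,m(\{j\})}{m(\{i,j\})}\prod_{k=2}^{n-1}\Big\{1+\frac{p_{\nu_k}(Y_{k+1})}{p_{H_k}(Y_{k+1})}\Big\}.
$$

By Jensen's inequality, it suffices to bound $\mathbb E(\log Z)_+$. The logarithm of the prefactor is at most $C(1+|Y_2|)$, which has bounded mean.

*The size of $\nu_k$.* The posterior from $l$ observations with mean $u$ is $\mathcal N(u,I_d/l)$ truncated to $\Theta$. Its second moment about $\bar y_S$, and the distance from its mean to $u$, are both at most $C(|u-\bar y_S|^2+1/l)$. Indeed, when $u$ is close to $\bar y_S$ the effect of truncation is exponentially small in $l$. Otherwise the claim follows from the boundedness of $\Theta$.

The measure $\nu_k$ has mass zero, and $\sum_xk_x\bar Y_{x,k}=k\bar Y_k$. Taylor expansion about $\bar y_S$ therefore gives

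$$
\|\nu_k\|_{(2)}\le Cs_k,\qquad s_k=\frac1k+\sum_x\frac{k_x}k|\bar Y_{x,k}-\bar y_S|^2.
$$

Given the sequence of cluster labels, the members of each $S_x$ appear in uniformly random order. Also, $k_x-1$ is hypergeometric with mean at most $k|S_x|/n$. Convex moments of sums sampled without replacement are bounded by those for sampling with replacement [19]. It follows that $k_x|\bar Y_{x,k}-\bar y_{S_x}|^2$ is bounded in $L^4$, and that

$$
\|s_k\|_{L^4}\le C(v+1/k),\qquad \|\bar Y_k-\bar y_S\|_{L^2}\le Ck^{-1/2}.
$$

The envelopes needed below, evaluated at $Y_{k+1}$, are also bounded in $L^4$.

*The product.* Use $\log(1+u)\le u$, and then replace the denominator $p_{H_k}$ by $f_{\theta_0}$. Since $\int|\theta-\theta_0|\,dH_k\le\eta+C(|\bar Y_k-\bar y_S|+k^{-1/2})$, Hölder's inequality bounds the mean absolute error in term $k$ by $C(v+1/k)(\eta+k^{-1/2})$.

The new terms $p_{\nu_k}(Y_{k+1})/f_{\theta_0}(Y_{k+1})$ have second moments at most $C(v+1/k)^2$. Their martingale part therefore has $L^2$ norm at most $C(1+v\sqrt n)$.

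The conditional mean of term $k$ is at most $Cs_k(\eta+\zeta_k)$ in absolute value. Here $\zeta_k$ is the $C^2$ distance between the averages of $f_\theta/f_{\theta_0}$ over $S$ and over the $n-k$ remaining observations. The latter are a simple random sample from $S$ with its anchors removed, so the Sobolev argument gives $\|\zeta_k\|_{L^2}\le C(n-k)^{-1/2}$. Altogether,

$$
\mathbb E(\log Z)_+\le C(1+v\sqrt n)+C\sum_{k=2}^{n-1}\Big(v+\frac1k\Big)\big\{\eta+k^{-1/2}+(n-k)^{-1/2}\big\}.
$$

This is at most $C(1+nv^2+nv\eta+\eta\log n)$. ∎

### B.3. Four moves

Let $\Omega=\{G:\big||G|-1\big|\le N^{-1/4}\}$. Call a set $A\subset\Omega$ *transient* if there is a randomized map $G\mapsto G'$ on $A$ such that, uniformly in $g$,

- **(a)** the image of $\mu|_A$ is at most $o(1)\,\mu$;
- **(b)** $\int_A\mathbb E\{h(G)-h(G')\}^2\,d\mu\le N^{1/2+3\varepsilon}\mathcal E$.

For a transient set and any constant $h_0$,

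$$
\int_A(h-h_0)^2\,d\mu\le2N^{1/2+3\varepsilon}\mathcal E+o(1)\int(h-h_0)^2\,d\mu.
\tag{14}
$$

An atom has *scale* $s\in\mathbb Z$ if its weight lies in $(2^{-s}\tau,2^{1-s}\tau]$. Call $G$ *crowded* if some scale $s\ge1$ has more than $N^\varepsilon s^2$ atoms. If $G$ is not crowded, its atoms of weight at most $\tau$ have total mass at most $\tau_1$. The sets in Steps 1 to 4 are understood to be intersected with $\Omega$.

**Step 1: the crowded set is transient.** We delete an atom while preserving many moments.

Divide $\Theta$ into at most $N^{\varepsilon/2}$ equal cubes of side $O(N^{-\varepsilon/2d})$. Fix an integer $q\ge2d/\varepsilon$. Let $M$ be one more than the dimension of the space of polynomials of degree less than $q$. Put $\omega_s=s^2$ for $s\ge1$ and $\omega_s=2^{(1-s)/\varepsilon}$ for $s\le0$.

Let $n_{s,Q}$ count the atoms of scale $s$ in cube $Q$, and choose $(s,Q)$ to maximize $n_{s,Q}/\omega_s$. A maximizer exists almost everywhere, because the counts are Poisson with bounded means under the gamma process. Write $n=n_{s,Q}$ and $u=2^{-s}\tau$. Then $n\ge N^{\varepsilon/2}\omega_s$. If $s\le0$, then $\omega_s\le n\le N$, so in all cases $u\le N^\varepsilon\tau$.

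Choose $M$ of these $n$ atoms uniformly. There is a vector $z$, depending measurably on their locations alone, such that $\sum_az_a\delta_{\theta_a}$ annihilates the polynomials of degree less than $q$ and $\max|z_a|=-\min z_a=1$. Move the weights to $w_a+tz_a$, and stop at the first time $T\le2u$ at which one vanishes. Along this path the mass is constant and the chosen weights are at most $4u$. By the $C^q$ bound in Lemma B.1, $\ell$ changes by $O(1)$.

For a measure $\tilde G$ on the path, let $\Sigma(\tilde G)$ be the sum of $(\tilde w/u)^{1/2}$ over its atoms in $Q$ of weight $\tilde w\le4u$. By the choice of $(s,Q)$,

$$
\Sigma(\tilde G)\le2M+n\sum_{s'\ge s-1}\frac{\omega_{s'}}{\omega_s}\,2^{(1+s-s')/2}\le Cn.
$$

Thus each tuple that can lead to $\tilde G$ was chosen with probability at most $Cn^{-M}\le C\,\Sigma(\tilde G)^{-M}$.

At a fixed time $t$, the move translates the chosen weights. In Mecke's formula this contributes the factor $\prod_a\tilde w_a/w_a\le\prod_a\tilde w_a/u$. Take $\sigma_t=\sum_a|z_a|\tilde w_a^{-1/2}$. Then

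$$
\int_0^T\sigma_t\,dt\le C\sqrt u,\qquad
\sigma_t\prod_a\frac{\tilde w_a}u\le Cu^{-1/2}\prod_a\Big(\frac{\tilde w_a}u\Big)^{1/2}.
$$

The last product sums to at most $\Sigma(\tilde G)^M$ over tuples. Hence

$$
\int\mathbb E\big[\mathbf 1\{(s,Q)\text{ is chosen},\ t<T\}\,\sigma_t\mathcal V(G_t)\big]\,d\mu\le Cu^{-1/2}\mu(\mathcal V).
$$

By Lemma B.2, the pair $(s,Q)$ contributes at most $CNu\,\mu(\mathcal V)$ to (b). The sum over pairs is at most $CN^{1/2+5\varepsilon/2}\mu(\mathcal V)$.

For (a), fix the weight and location of the atom that vanishes. The other $M-1$ weights are again translated. Integrating over the deleted atom contributes $\alpha H(Q)\log2$. Summing over the other atoms, with the selection probability included, contributes at most $C/(N^{\varepsilon/2}\omega_s)$. Summing over $(s,Q)$ bounds the image density by $CN^{-\varepsilon/2}$.

*In the remaining steps, $G$ is not crowded, $D=D(G)$, and $\rho>0$ is a small constant chosen in Step 3.*

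**Step 2: the set $D\ge\rho^3$ is transient.** We insert an atom where it raises the likelihood.

By (12) and concavity,

$$
cN\le\ell(G_*)-\ell(G)\le\int\ell'_G\,dG_*-N(1-|G|).
$$

So $\ell'_G(\theta_j^*)\ge cN$ for some $j$, with a smaller $c$. By Lemma B.1, a bound of this form holds on a ball of fixed radius around $\theta_j^*$.

Draw $\theta$ uniformly from that ball and $T$ uniformly from $[t_0,2t_0]$, where $t_0=(\log N)^2/N$. Follow $G_t=G+t\delta_\theta$ up to time $T$. Along this path,

$$
\ell(G_t)-\ell(G)\ge t\,\ell'_G(\theta)-CNt^2\ge cNt.
$$

The endpoint has at most $N$ atoms of weight at least $t_0$. By Mecke's formula, the image density is at most $CNe^{-c(\log N)^2}$, which gives (a).

For (b), use Lemma B.2 with $\sigma_t=t^{-1/2}$ and then Mecke's formula. This gives the bound

$$
CN\sqrt{t_0}\int\mathcal V(\tilde G)\sum_a\sqrt{\tilde w_a}\,\mu(d\tilde G).
$$

The sum is over atoms of weight at most $2t_0$ whose removal leaves a measure that is not crowded. It is at most $CN^\varepsilon(\log N)^2\sqrt{t_0}$, and (b) follows.

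*Now suppose that $D<\rho^3$.* Take $\rho$ small enough that the balls of radius $3\rho$ around the $\theta_j^*$ are disjoint and lie in $\Theta$. Call an atom *main* if its weight exceeds $\tau$ and it lies within $\rho$ of some $\theta_j^*$. For such an atom, put $x_a=\theta_a-\theta_j^*$.

Let the main atoms near $\theta_j^*$ have number $K_j$, total weight $W_j$, and weighted mean displacement $\bar x_j$. Put $K=\sum_jK_j$, and let $R$ be the rest of $G$. By (11) and Cauchy–Schwarz, with constants independent of $\rho$,

$$
|R|+|W_j-w_j^*|\le C(\tau_1+D/\rho^2)\le C\rho,\qquad
\sum_aw_a|x_a|^2\le CD,\qquad |\bar x_j|^2\le C\rho D.
\tag{15}
$$

In particular, $W_j\ge w_j^*/2$ and $K_j\ge1$ for small $\rho$.

**Step 3: the set $D<\rho^3$, $ND^2\ge K\lambda^3$ is transient.** We contract $G$ toward $G_*$.

Put $W_j(t)=(1-t)W_j+tw_j^*$ and $q_j=(1-t)W_j/W_j(t)$. Define $G_t$ by replacing $R$ with $(1-t)R$ and giving each main atom the weight and displacement

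$$
w_a\,W_j(t)/W_j,\qquad q_j\bar x_j+\sqrt{q_j}\,(x_a-\bar x_j).
$$

Stop at $T=2^{-l}$, where $4^l\le ND^2<4^{l+1}$.

Compare the main atoms of $G_t$ near $\theta_j^*$ with the corresponding part of $(1-t)G+tG_*$. Their masses and first moments agree. Their second moments differ by $O(t|\bar x_j|^2)$. For a test function of $C^3$ norm one, the third-order Taylor remainders differ by at most $Ct\sum_aw_a(|x_a|+|\bar x_j|)^3$. Thus (15) gives

$$
\|G_t-(1-t)G-tG_*\|_{(3)}\le Ct\rho D,\qquad D(G_t)\le CD.
$$

Since $D\ge\sqrt\lambda\,r$, concavity, (12) and (13) yield

$$
\ell(G_t)-\ell(G)\ge(c-C\rho)\,tND^2.
$$

These constants do not depend on $\rho$. We now fix $\rho$ so that $C\rho<c/2$.

For fixed $t$, the map $G\mapsto G_t$ is injective. Indeed, the images of the main atoms are exactly the atoms within the balls of radius $\rho$ whose weight exceeds $(1-t)\tau$, and the formulas above can then be inverted.

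For the main atoms near $\theta_j^*$, the map on log-weights has Jacobian $q_j$. The map on locations has Jacobian $q_j^{d+d(K_j-1)/2}$. Rescaling $R$ contributes $(1-t)^\alpha$. The total Jacobian with respect to $\Lambda$ is therefore at least $e^{-CKt}$. Because $K\le ND^2/\lambda^3$, the image of level $l$ at time $t$ has $\mu$-density at most $\exp(-ct4^l)$.

At the endpoints, these densities sum to $\sum_{4^{l+1}>\lambda^3}\exp(-c2^l)=o(1)$. This is (a). By (15), we may take $\sigma_t^2=C(\tau_1+2^l/\sqrt N)$ in Lemma B.2. The left side of (b) is then at most

$$
CN\sum_{l\ge0}4^{-l}\big(\tau_1+2^l/\sqrt N\big)\,\mu(\mathcal V)\le CN\tau_1\,\mu(\mathcal V).
$$

**Step 4: the set $D<\rho^3$, $ND^2<K\lambda^3$, $K>k_0$ is transient.** We merge two main atoms at their barycenter, in the manner of the moment-matching move of [20].

Put $\bar D=(K\lambda^3/N)^{1/2}$, so that $\bar D\ge\max(D,r)$. Since $K\le2/\tau$, we have $\bar D\le N^{-1/4}$.

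Choose $j$ with $K_j$ maximal, so that $K_j\ge\max(2,K/k_0)$. Among the $\lfloor K_j/2\rfloor$ lightest main atoms near $\theta_j^*$, let $a$ minimize $w_a|x_a|^2$. Then

$$
w_a\le\min(W_j/2,\,C/K),\qquad w_a|x_a|^2\le C\bar D/K.
$$

Consider the other main atoms $b$ near $\theta_j^*$ with $w_b\ge W_j/(8K)$ and $|x_b|^2\le C_0\bar D$. For a large constant $C_0$, their total weight is at least $W_j/4$. Choose one with probability proportional to its weight.

Form $G'$ by replacing $a$ and $b$ with an atom $e$ of weight $w_e=w_a+w_b$ at their barycenter. With $s=w_a|\theta_a-\theta_b|^2$, we have $\|G'-G\|_{(2)}\le Cs$. Together with (13), this gives

$$
s\le C\bar D/K\le C(\lambda^3/N)^{1/2},\qquad
Ns^2/w_e\le C\lambda^3,\qquad
|\ell(G')-\ell(G)|\le C\lambda^3.
\tag{16}
$$

*Proof of (a).* The change of variables from $(w_a,w_b,\theta_a,\theta_b)$ to $(w_a,w_e,\theta_a-\theta_b,\theta_e)$ has Jacobian one. The probability of choosing $b$ is at most $Cw_b$, which cancels the factor $1/w_b$ in Mecke's formula. So the image density at $G'$ is at most

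$$
Ce^{C\lambda^3}\sum_ew_e\int_\tau^\infty\Big\{\frac{(\lambda^3/N)^{1/2}}w\Big\}^{d/2}\frac{dw}w\le N^{-\varepsilon d/2+o(1)}.
$$

*Proof of (b).* Fix $G$ and $b$, and draw the partition $\mathbf c$ given $G$. Let $S_a,S_b$ be the sets of observations assigned to $a$ and $b$, and let $\tilde{\mathbf c}$ be the result of merging them.

Let $\psi$ be $1$, $y$ or $\partial_\theta^\beta f_\theta/f_{\theta_e}$ with $|\beta|\le2$, and let $x\in\{a,b\}$. Then $\sum_{i\in S_x}\psi(y_i)$ is a sum of independent terms. By (D1) and (D2), it has mean $Nw_x\{\int\psi f_{\theta_x}+O(\bar D)\}$ and variance $O(Nw_x)$. The Sobolev argument controls its fluctuation uniformly in $\theta$.

By Markov's inequality, there is therefore an event $\mathcal G$ of probability at least $1/2$ on which the following hold.

- We have $|S_x|\asymp Nw_x$, and the envelope of Lemma B.3 has bounded average over $S_x$.
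- We have $|\bar y_{S_x}-\theta_x|\le C\{\bar D+(Nw_x)^{-1/2}\}$.
- The average of each $\psi$ over $S_a\cup S_b$ is within $C\{\bar D+s/w_e+(Nw_e)^{-1/2}\}\le C\bar D$ of $\int\psi f_{\theta_e}$.

On $\mathcal G$, apply Lemma B.3 with $\theta_0=\theta_e$. There $n\ge cN/K$ and $\eta\le C\bar D$. Also,

$$
nv\le|S_a|\,|\bar y_{S_a}-\bar y_{S_b}|^2\le C(Ns+Nw_a\bar D^2+1)\le CN\bar D/K.
$$

Hence $nv^2+nv\eta+\eta\log n\le C\lambda^3$. Including the probability of drawing suitable anchors, we obtain

$$
P_{SM}(\mathbf c,\tilde{\mathbf c})\ge c\,\tau\,w_b\,e^{-C\lambda^3}\qquad\text{on }\mathcal G.
\tag{17}
$$

Next compare the assignments under $G$, with $a$ and $b$ identified, to the assignments under $G'$. Both have product laws. The $\chi^2$ divergence of their $i$th factors is at most

$$
\frac{p_{G'}\,(p_G-p_{G'})^2}{w_ef_{\theta_e}\,p_G^2}(y_i),
$$

which is at most $s^2/w_e$ times an envelope. By (D1) and (16), the likelihood ratio of the product laws has second moment at most $e^{C\lambda^3}$. Therefore

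$$
\big\{\mathbb E|g(\tilde{\mathbf c})-h(G')|\big\}^2\le e^{C\lambda^3}\mathcal V(G').
$$

Write $h(G)-h(G')$ as the sum of $h(G)-g(\mathbf c)$, $g(\mathbf c)-g(\tilde{\mathbf c})$ and $g(\tilde{\mathbf c})-h(G')$. Taking expectations conditional on $\mathcal G$ gives

$$
\{h(G)-h(G')\}^2\le C\mathcal V(G)+C\,\mathbb E\big[\{g(\mathbf c)-g(\tilde{\mathbf c})\}^2\mathbf 1_{\mathcal G}\big]+e^{C\lambda^3}\mathcal V(G').
$$

Now average over $b$ and integrate over $G$. Each $b$ has probability at most $Cw_b$, and different choices of $b$ give different merges. By (17), the middle term contributes at most $\tau^{-1}e^{C\lambda^3}\mathcal E_{P_{SM}}(g)$. By (a), the other two terms contribute at most $e^{C\lambda^3}\mu(\mathcal V)$. This proves (b).

### B.4. The remaining set

What remains of $\Omega$ is a set $\Omega_0$ on which $K=k_0$ and $D\le\bar D=(k_0\lambda^3/N)^{1/2}$.

Divide $\Theta$ into finitely many pieces $\Theta^l$ with $\alpha H(\Theta^l)\le1/4$. For a large constant $C_1$, consider the pairs $(\xi,R)$ such that

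$$
|\xi|_\infty\le C_1\bar D,\qquad R(\Theta^l)\le C_1\tau_1,\qquad \int_{\Theta^l}\Delta^2\,dR\le C_1\bar D\quad\text{for all }l.
\tag{18}
$$

Each pair determines a unique measure $G=R+\sum_jw_j\delta_{\theta_j}$ with $\theta_j\in\Theta_j$ and $\xi(G)=\xi$. By (11) and (15), the set $\Omega_1$ of these measures contains $\Omega_0$.

On $\Omega_1$ we have $w_j=w_j^*+o(1)$, so the parametrization is injective. We also have $|\theta_j-\theta_j^*|^2\le C(\bar D^2+\tau_1\bar D)$. Hence $D(G)\le C\bar D$ and, by (13), $|\ell(G)|\le C\lambda^3$.

For fixed $R$, the map from $(w_j,\theta_j)_j$ to $\xi$ has Jacobian $\prod_jw_j^d\asymp1$. By Mecke's formula, $\mu|_{\Omega_1}$ is within a factor $e^{C\lambda^3}$ of a multiple of the probability measure $\nu\propto d\xi\,\Lambda(dR)$ on (18). Under $\nu$, the vector $\xi$ and the restrictions $R_l=R|_{\Theta^l}$ are independent. We bound the conditional variance of $h$ in each of these variables.

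For $\xi$, join two independent copies by a segment. At each time, the point on the segment has density at most $2^{k_0(d+1)}$ with respect to the uniform law. Lemma B.2 with $\sigma_t=C\bar D$ bounds the expected conditional variance by $CN\bar D^2\nu(\mathcal V)$.

For $R_l$, compare $h$ with its value at $R_l=0$ along the path $tR_l$, $0\le t\le1$, keeping $\xi$ fixed. The path stays within (18), and at time $t$ its law is at most $t^{-1/4}\nu$. The $k_0$ added atoms have $|\dot w_j|+|\dot\theta_j|\le C\tau_1$, so we may take $\sigma_t^2=C\tau_1/t$. The expected conditional variance is at most

$$
CN\tau_1\,\nu(\mathcal V)\int_0^1t^{-3/4}\,dt.
$$

The Efron–Stein inequality now gives $\operatorname{var}_\nu h\le CN\tau_1\,\nu(\mathcal V)$. With $h_0=\nu(h)$, it follows that

$$
\int_{\Omega_0}(h-h_0)^2\,d\mu\le e^{C\lambda^3}N\tau_1\,\mu(\mathcal V)\le N^{1/2+3\varepsilon}\mathcal E.
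\tag{19}
$$

**Proof of Theorem 4.1.** The function $h$ depends only on $G/|G|$, so it is independent of the event $\Omega$. This event has probability at least $1/2$. Adding (19) and the four instances of (14) gives

$$
\tfrac12\int(h-h_0)^2\,d\mu\le CN^{1/2+3\varepsilon}\mathcal E+o(1)\int(h-h_0)^2\,d\mu.
$$

Since $h$ is bounded, the last term can be absorbed on the left. By (10),

$$
\operatorname{var}_\Pi g=\mu(\mathcal V)+\operatorname{var}_\mu h
\le CN^{1/2+3\varepsilon}\{N\mathcal E_{P_G}(g)+\mathcal E_{P_{SM}}(g)\}
\le CN^{3/2+3\varepsilon}\mathcal E_{P_{1/N}}(g).
$$

The event imposed on the data does not depend on $g$, and $\varepsilon$ was arbitrary. ∎

**Proof of Corollary 4.2.** With probability tending to one, $\max_i|y_i|\le N$. Then (3) holds and $L=O(\log N)$.

We next show that $J=O(\log N)$ is admissible; see [21] for finer results on the number of clusters. Let $Z_\alpha$ be the integral of $e^{\ell(G)}$ under the Dirichlet process prior with concentration $\alpha$. From (1),

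$$
\mathbb E_\Pi2^{|\mathbf c|}=\frac{Z_{2\alpha}}{Z_\alpha}\prod_{i=0}^{N-1}\frac{2\alpha+i}{\alpha+i}\le CN^\alpha\,\frac{Z_{2\alpha}}{Z_\alpha}.
$$

By (12), $Z_{2\alpha}\le e^{C\lambda^2}$. In the stick-breaking construction, the first $k_0$ locations and proportions are within $1/N$ of those of $G_*$ with probability at least $N^{-C}$. On that event $D\le C/N$, so $|\ell|\le C$ by (13). Hence $Z_\alpha\ge N^{-C}$ and $\mathbb E_\Pi2^{|\mathbf c|}\le N^C$. Markov's inequality gives $J=O(\log N)$.

The first row of the table follows from Corollary 3.3 with $\kappa=1/J$, and the second from Theorem 3.4. For the third, take $m=N^{a/2}$ in Theorem 3.4. The gap is then at most $N^{-1-a/2+o(1)}$, while the mean work per step is at least $\max(1,N^{1-a})$. The fourth row follows from the second and Theorem 4.1, since the mean work per step is at most $2$. ∎
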